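\documentclass[10pt,journal]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{algpseudocode}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Top}{\mathcal{T}}
\newcommand{\Rsel}{R_{\mathrm{sel}}}
\newcommand{\Rrun}{R_{\mathrm{run}}}

\begin{document}

\title{Hierarchical Online Learning with Minimax Regret\\ for Combinatorial Markov Chain Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Markov chain selection, a platform pays to advance independent Markov chains step by step, and then keeps the results of a feasible subset of the finished chains.
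The model contains Pandora's box, its multi-stage and matroid versions, and the discounted Markovian bandit.
If the chains are known, an index policy is optimal under every matroid constraint.
If they have to be learned, the optimal regret has been open, even for one-step chains, as soon as several results may be kept.
In this paper, we determine it up to one logarithmic factor.
For $T$ tasks, matroids of rank $m$ and $N$ states in all chains together, the minimax regret is of order $\min\{mT,\sqrt{mNT}\}$.
This holds for every $T$, with no burn-in period.
The chains may contain cycles, and their expected duration enters only through the logarithm.
The rate is attained by a polynomial-time hierarchical algorithm.
Each chain is learned by its own local controller, which keeps all observations and reports only an integer bid, and the platform selects greedily among the bids.
Since each controller's index table is coarse and can only decrease, its whole history has a short description, which we use to rule out overfitting.
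For matchings and matroid intersections, the same upper bound holds relative to the approximation ratio of the greedy algorithm.
\end{abstract}

\section{Introduction}
Many selection problems require paying for information in stages.
A crowdsourcing platform may invite a worker, commission a draft and ask for revisions before it knows the quality of the result.
It can pursue several workers, suspend one and return later, but it can use only some of the results.
Hiring and the management of research projects have the same structure.
Gupta, Jiang, Scully and Singla~\cite{Gupta2019} formalized it as the \textit{Markovian price of information} model, and we refer to it as combinatorial \textit{Markov chain selection}.
Each option is a Markov chain, each step has a cost, and the options finally kept must satisfy a combinatorial constraint.
Weitzman's Pandora's box problem~\cite{Weitzman1979} is the case of one-step chains and a single selection.

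With known chains, the problem is well understood.
Every state has an index, and a greedy rule on the indices is optimal under any matroid constraint~\cite{Gupta2019}.
In applications, however, transition laws and costs have to be learned from repeated tasks, and a state is observed only if the learner pays to reach it.
For Pandora's box with $W$ boxes, a single selection and $T$ tasks, the optimal regret is $\tilde\Theta(\sqrt{WT})$~\cite{Liu2025}.
For a matroid constraint, the best bound known to us is $O(W(1+c_\Sigma)\sqrt{T\log T})$, where the total opening cost $c_\Sigma$ can be as large as $W$~\cite{Agarwal2024}.
For multi-stage chains under a matroid constraint, we know of no regret guarantee beyond those of general-purpose reinforcement learning (RL).

General-purpose RL meets two obstacles here.
First, the joint state space is exponential in $W$, and a task may take many steps although only few results are kept.
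Secondly, a learned value function depends on the samples with which it is evaluated.
When states can recur, the usual remedy adds a term to the regret that is quadratic in the number of states~\cite{Zhang2021,Lee2025}, so that the optimal rate is reached only after a long burn-in period.

We overcome both obstacles with an idea that Klos, Tekin, van der Schaar and Klein~\cite{Klos2018} introduced for context-aware crowdsourcing.
They place a \textit{local controller} (LC) at each worker.
The LC learns from private observations and sends a single score, or a request to be explored, and the platform only ranks these messages.
Their aims were privacy and low communication overhead, in a model in which workers are chosen once per task and have no controlled dynamics.
We show that the same division of labor is statistically optimal for Markov chain selection, and that the narrow interface is itself useful in the proof.

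Our contribution has four parts.
$(i)$~We give a polynomial-time hierarchical algorithm with regret $O(\Lambda\sqrt{NM}+N\Lambda^2)$.
Here, $N$ is the total number of states, $M$ is the sum of the ranks of the $T$ matroids, $\Lambda=\log(2NHT)$, and $H$ bounds the expected duration of a chain.
Start states and matroids may be chosen by an adaptive adversary.
$(ii)$~We prove a lower bound that matches for all numbers of workers, states, selections and tasks.
Hence, for rank $m$, the minimax regret is $\min\{mT,\sqrt{mNT}\}$ up to a factor $O(\Lambda)$.
$(iii)$~The upper bound extends to every downward-closed constraint, relative to the ratio of the greedy algorithm.
$(iv)$~We avoid the burn-in period by letting each LC use an index table with few levels whose entries never increase.
A union bound over all histories of this table then costs no more than exploration does.

Sec.~\ref{Sec_rel} discusses earlier work, and Sec.~\ref{Sec_model} states the model.
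The algorithm is described in Sec.~\ref{Sec_algo}.
Its regret and resource requirements are the subject of Sec.~\ref{Sec_analysis}.
Sec.~\ref{Sec_special} treats special cases, and Sec.~\ref{Sec_concl} closes with remaining questions.
The regret bounds are proved in the appendices.

\section{Related Work}\label{Sec_rel}

\begin{table*}[!t]
\renewcommand{\arraystretch}{1.25}
\caption{Regret bounds for index problems with $W$ options, $S$ states per option and $T$ tasks. Logarithmic factors are omitted.}
\label{Table_rel}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Problem & Earlier upper bound & This work & Lower bound\\
\hline
Pandora's box, one selection & $\sqrt{WT}$ \cite{Liu2025} & $\sqrt{WT}$ & $\sqrt{WT}$, see \cite{Liu2025}\\
\hline
Pandora's box, matroid of rank $m$ & $W(1+c_\Sigma)\sqrt{T}$ \cite{Agarwal2024} & $\min\{mT,\sqrt{mWT}\}$ & matching (Theorem~\ref{Thm_lower})\\
\hline
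Markov chains, matroid of rank $m$ & general-purpose RL only & $\min\{mT,\sqrt{mWST}\}$ & matching (Theorem~\ref{Thm_lower})\\
\hline
Markovian bandit, discount $1-1/H$ & $H^{3/2}S\sqrt{WT}$ for $T\geq HWS$ \cite{Gast2022} & $H\sqrt{WST}$ for all $T$ & $\sqrt{HWST}$ for large $T$ \cite{Gast2022}\\
\hline
\end{tabular}
\end{table*}

Index policies for known models go back to Gittins~\cite{Gittins1979} and Weitzman~\cite{Weitzman1979}.
Weber~\cite{Weber1992} explained their optimality through the running minimum of the index, and~\cite{Dumitriu2003} carried this argument to undiscounted chains with costs.
In~\cite{Kleinberg2016}, search is coordinated by a descending price.
Combinatorial constraints were added in~\cite{Singla2018} for boxes and in~\cite{Gupta2019} for Markov chains, and~\cite{Scully2025} surveys the area.
Our platform uses the greedy rule of these works, and our Lemma~\ref{Lem_oracle} is their upper bound on the optimum.
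Ref.~\cite{Gupta2019} also studies robustness to small errors in given parameters, whereas we account for the cost of acquiring the estimates.

Table~\ref{Table_rel} lists the closest learning results.
Ref.~\cite{Gatmiry2024} learns Pandora's box when only the total utility is observed.
With feedback from each opened box, as in our model,~\cite{Agarwal2024} gives a general optimistic method that covers matroids, and~\cite{Liu2025} obtains the optimal rate for one selection.
In these problems, opening a box resolves all of its uncertainty.
Ref.~\cite{Gast2022} learns discounted Markovian bandits, which have dynamics but no combinatorial constraint, and leaves a gap of $\sqrt S$ in the number $S$ of states.
Our theorem covers dynamics and constraints together.

In tabular RL with time-homogeneous transitions, the algorithms of~\cite{Zhang2021,Lee2025} have an optimal leading term and an additive term quadratic in the number of states.
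Ref.~\cite{Zhou2026} removes even logarithmic dependence on the horizon, at the price of a larger additive term.
Ref.~\cite{Zhang2024} removes the burn-in period for time-inhomogeneous transitions, where the value function of one stage is estimated without the samples of the preceding stage.
This separation is not available for chains with cycles.
Methods for factored models~\cite{Chen2021} avoid exponential regret, but their bounds are polynomial in the episode length and they plan over the joint state space.

Our algorithm and its analysis draw on these works as follows.
$(i)$~The split into LCs and a ranking platform, with priority for under-explored states, is from~\cite{Klos2018}.
We replace the estimated mean that is sent there by an index of a stopping problem.
$(ii)$~A bonus inversely proportional to the sample count, analyzed through a quadratic transformation of the value function, is from~\cite{Lee2025}.
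$(iii)$~Disjoint sample blocks of doubling size, with a union bound over the order in which they are completed, are from~\cite{Zhang2024}.
$(iv)$~That short transcripts limit overfitting is a principle of adaptive data analysis~\cite{Dwork2015}, and counting the logs of a repair procedure is in the spirit of~\cite{Moser2010}.
What is new is a certificate for the learned stopping rules that can be rebuilt from a short log, without access to the samples (Lemmas~\ref{Lem_raises} and~\ref{Lem_potential}).

\section{System Model}\label{Sec_model}

\subsection{Worker Processes}
There are $W$ workers, numbered $1,\dots,W$.
Worker $i$ has a finite set $\X_i$ of $S_i\geq1$ \textit{states}.
These sets are disjoint from each other and from $[0,1]$, and we put $N:=\sum_i S_i$.
A \textit{step} in state $x\in\X_i$ draws a pair $(C,Y)$ from an unknown law $P_x$, independently of the past.
Here, $C\in[0,1]$ is the cost of the step and $Y\in\X_i\cup[0,1]$ is its outcome.
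If $Y\in\X_i$, the worker moves to state $Y$.
If $Y\in[0,1]$, the worker is \textit{finished} with \textit{result} $Y$.
A worker who is not advanced does not move.
We assume that from every state, repeated steps lead to a result almost surely.

Costs and outcomes may be dependent, and results may have any distribution on $[0,1]$.
Results are not counted in $N$.
We write $c(x)$ for the mean of $C$ under $P_x$, and $P_xf$ and $\Var_x f$ for the mean and variance of $f(Y)$.

\subsection{Tasks and Constraints}
Tasks $t=1,\dots,T$ are handled one after another.
Task $t$ specifies a start state for each worker and a non-empty downward-closed family $\F_t$ of \textit{feasible} sets of workers.
Both may depend on everything that happened in earlier tasks.
Worker $i$ is \textit{available} if $\{i\}\in\F_t$.
Let $m_t$ be the largest size of a feasible set, and let $M$ with $1\leq M\leq WT$ be a known bound on $\sum_t m_t$.

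During a task, the platform repeatedly advances an unfinished worker of its choice.
At some point it stops and selects a set $I_t\in\F_t$ of finished workers.
Its \textit{utility} $\Gamma_t$ is the sum of the results of the workers in $I_t$ minus the costs of all steps in the task.

For a weight vector $w\geq0$, let
\begin{align*}
f_t(w):=\max_{I\in\F_t}\sum_{i\in I}w_i .
\end{align*}
The \textit{greedy algorithm} starts from the empty set and, as long as possible, adds a worker of largest positive weight among those that keep the set feasible.
Let $\alpha\in(0,1]$ be such that, for all $t$, all $w$ and every way of breaking ties, it returns weight at least $\alpha f_t(w)$.
One may take $\alpha=1$ for matroids, $\alpha=1/2$ for matchings and $\alpha=1/k$ for intersections of $k$ matroids~\cite{Korte1978}.
Selecting at most $m_t$ available workers, as in~\cite{Klos2018}, is a matroid constraint.

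\subsection{Problem Formulation}
Let $\OPT_t$ be the largest expected utility in task $t$ of an adaptive strategy that knows all laws $P_x$ and sees all states.
A learning algorithm knows the sets $\X_i$ and observes only the steps that it pays for.
Its \textit{$\alpha$-regret} is
\begin{align}
R_\alpha(T):=\E\Bigl[\sum_{t=1}^T\bigl(\alpha\OPT_t-\Gamma_t\bigr)\Bigr].
\end{align}
For matroids, this is the ordinary regret $R(T):=R_1(T)$.

Our algorithm obeys an additional restriction.
The states and observations of worker $i$ are available only to LC~$i$, and the family $\F_t$ is used only by the platform.
Our lower bound also applies to algorithms without this restriction.

\section{A Hierarchical Online Learning Algorithm for Markov Chain Selection}\label{Sec_algo}

We call the algorithm \textit{Hierarchical Index Learning} (HIL).
Suppose that a worker could sell a result $y$ for a profit of $(y-\lambda)^+$ and had to bear the step costs.
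For each $\lambda$ on a grid, the LC maintains the set of states in which continuing might still be worthwhile.
Its bid is determined by the largest $\lambda$ at which it would have continued throughout the current task.
The platform always turns to the highest bidder that it could still select.

HIL has integer parameters $L\geq16$ and $J\geq1$ and a real parameter $\iota\geq1$.
We put $\delta:=1/L$ and $\lambda_l:=l/L$ for the \textit{levels} $l=0,\dots,L-1$.

LC~$i$ divides the observations made in a state $x$ into \textit{blocks}.
Block $0$ is empty.
For $j=1,\dots,J$, block $j$ consists of the observations with numbers $2^{j-1},\dots,2^j-1$.
Later observations are not used.
The last completed block is called \textit{current}.
We denote its number by $j(x)$, its size by $n(x)$ and its entries by $(C_s,Y_s)$.

For $U:\X_i\to\mathbb R$, let $U^{l}$ be the extension of $U$ to results by $U^l(y):=(y-\lambda_l)^+$.
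The optimistic value of a step in state $x$ is
\begin{align}\label{Eq_backup}
B_lU(x):=\frac{4\iota L+\sum_{s=1}^{n(x)}\bigl(U^l(Y_s)-(1-2\delta)C_s\bigr)}{n(x)+1}.
\end{align}
Thus, costs are slightly reduced, and one fictitious observation of value $4\iota L$ is added.
For $A\subseteq\X_i$, define
\begin{align*}
\Top_{l,A}U(x):=\begin{cases}\min\{1,(B_lU(x))^+\}, & x\in A,\\ 0, & x\in\X_i\setminus A.\end{cases}
\end{align*}
This operator is monotone.
Because of the denominator $n(x)+1$, it is a contraction in the maximum norm, so it has a unique fixed point $\bar U$.
Iterating it gives the comparison rules
\begin{align}\label{Eq_compare}
U\leq\Top_{l,A}U\Rightarrow U\leq\bar U,\qquad U\geq\Top_{l,A}U\Rightarrow U\geq\bar U .
\end{align}

LC~$i$ keeps an \textit{active set} $A_l\subseteq\X_i$ for each level, which initially equals $\X_i$.
Whenever one of its blocks is completed, it performs an \textit{update}: for each $l$, it computes the fixed point $\bar U_l$ of $\Top_{l,A_l}$ and replaces $A_l$ by $\{x:\bar U_l(x)>0\}$.
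The active sets have three properties.
\begin{itemize}
\item[(P1)] They never grow.
\item[(P2)] Between updates, the fixed point $\bar U_l$ of $\Top_{l,A_l}$ is positive on all of $A_l$.
Initially it equals $1$, and removing states at which it vanishes does not change it.
\item[(P3)] They are nested, $A_0\supseteq\dots\supseteq A_{L-1}$.
Indeed, $A_l\subseteq A_{l-1}$ implies $\Top_{l,A_l}\leq\Top_{l-1,A_{l-1}}$, and then $\bar U_l\leq\bar U_{l-1}$ by~\eqref{Eq_compare}.
\end{itemize}
The \textit{index} of a state $x$ and of a result $y$ are
\begin{align*}
g(x):=|\{l:x\in A_l\}|,\qquad g(y):=\lceil Ly\rceil .
\end{align*}
By (P3), $x\in A_l$ if and only if $g(x)>l$.
A state with $n(x)<4\iota L$ has $B_lU(x)>0$ for all $U\geq 0$, and hence has the top index $L$.
This takes the place of the exploration request in~\cite{Klos2018}.

\begin{algorithm}[t]
\caption{HIL@LC: Learning and Bidding for Worker $i$.}\label{Alg_LC}
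\begin{algorithmic}[1]
\State Receive $L$, $J$, $\iota$ from the platform
\State Set $A_l=\X_i$ for all $l$, and $j(x)=0$ for all $x\in\X_i$
\For{\textbf{each} task in which worker $i$ is available}
  \State Observe the start state $z$, send the bid $b_i=g(z)$
  \For{\textbf{each} run requested in this task}
    \State Set $l=b_i-1$
    \Repeat
      \State Set $x=z$, take a step, observe $(C,Y)$
      \State Store $(C,Y)$ for state $x$, set $z=Y$
      \If{this completes a block of $x$}
        \State Increase $j(x)$, update all active sets
      \EndIf
      \State Set $b_i=\min\{b_i,g(z)\}$
    \Until{$z$ is a result or $b_i\leq l$}
    \State Send $b_i$ and whether worker $i$ is finished
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{HIL@Platform: Greedy Coordination.}\label{Alg_P}
\begin{algorithmic}[1]
\State Send $L$, $J$, $\iota$ to the LCs
\For{\textbf{each} $t=1,\dots,T$}
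  \State Receive $\F_t$ and the initial bids, set $I_t=\emptyset$
  \While{some $i\notin I_t$ has $I_t\cup\{i\}\in\F_t$ and $b_i\geq1$}
    \State Take such an $i$ with largest bid (ties: smallest $i$)
    \If{worker $i$ is finished}
      \State Add $i$ to $I_t$
    \Else
      \State Request a run from LC $i$, receive its reply
    \EndIf
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

Alg.~\ref{Alg_LC} describes the LC.
Its \textit{bid} $b_i$ is the smallest index seen so far in the task.
On request, it performs a \textit{run} at level $l=b_i-1$, which advances the worker until the worker finishes or the bid drops.
Updates take effect immediately, also within a run.
The active sets of an LC change only when its own worker moves.
Therefore, a suspended worker's state still has index $b_i$ when the next run starts, and every step of a run at level $l$ starts in the set $A_l$ of that moment.

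Alg.~\ref{Alg_P} describes the platform, which does no learning.
If a run ends with a result and an unchanged bid, the same worker is chosen again in the next iteration and is selected.

\section{Theoretical Analysis}\label{Sec_analysis}

\subsection{Upper Bound on Regret}
The parameters are set using a bound on the duration of the chains.
\begin{Assumption}[Bounded expected duration]\label{Ass}
A number $H\geq1$ is known such that, from every state, the expected number of steps until the worker finishes is at most $H$.
\end{Assumption}
For acyclic chains, $H=\max_iS_i$ is valid.
Only $\log H$ enters our bounds, and Sec.~\ref{Sec_slow} gives an alternative to the assumption.
Throughout, $\log$ is the natural logarithm and $\Lambda:=\log(2NHT)$.

\begin{Theorem}[Bound for $R_\alpha(T)$]\label{Thm_upper}
Let Assumption~\ref{Ass} hold.
Run Algs.~\ref{Alg_LC} and~\ref{Alg_P} with any integer $L\geq16$, with $J=\lceil\log_2(HT)\rceil+1$ and with $\iota=3\log(3NLHT)$.
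Then
\begin{align*}
R_\alpha(T)\leq\frac{17M}{L}+200\,NLJ\iota .
\end{align*}
In particular, $L=16\lceil\sqrt{M/N}/\Lambda\rceil$ gives
\begin{align*}
R_\alpha(T)=O\bigl(\Lambda\sqrt{NM}+N\Lambda^2\bigr),
\end{align*}
with a universal constant.
\end{Theorem}
Appendix~\ref{App_upper} contains the proof.
The leading term depends on the number of results that may be kept, even if many more workers are advanced in each task.
The additive term is linear in $N$.

\subsection{Lower Bound on Regret}
\begin{Theorem}[Lower bound for $R(T)$]\label{Thm_lower}
Let $1\leq m\leq W$, $S\geq1$, $T\geq1$ and $N=WS$.
Let the feasible sets be all sets of at most $m$ workers.
For every learning algorithm, there is an instance with $S$ states per worker and $H=1$ on which
\begin{align*}
R(T)\geq\tfrac1{46}\min\bigl\{mT,\sqrt{mNT}\bigr\}.
\end{align*}
\end{Theorem}
This is proved in Appendix~\ref{App_lower}.
Now apply Theorem~\ref{Thm_upper} with $M=mT$.
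If $mT\geq N\Lambda^2$, then $N\Lambda^2\leq\Lambda\sqrt{mNT}\leq mT$.
Otherwise, taking no step at all has regret at most $mT\leq\Lambda\sqrt{mNT}$.
This yields our main conclusion.

\begin{Corollary}[Minimax regret]\label{Cor_minimax}
Consider $W$ workers with $S$ states each, Assumption~\ref{Ass}, and matroids of rank at most $m\leq W$.
For all values of $W,S,m,H$ and $T$, the minimax regret $R^*$ satisfies
\begin{align*}
\tfrac1{46}\min\{mT,\sqrt{mNT}\}\leq R^*\leq O\bigl(\min\{mT,\Lambda\sqrt{mNT}\}\bigr).
\end{align*}
\end{Corollary}
The hard instances consist of one-step chains.
In the worst case, therefore, unknown multi-stage dynamics cost at most a logarithmic factor.

\subsection{Local Storage and Computation Requirements}
For each state, LC~$i$ stores the index and summaries of two blocks, the current one and the one being filled.
A summary consists of $S_i$ successor counts, the sum of the costs, and the $L$ sums of $(y-\lambda_l)^+$ over the results.
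This makes $O(S_i(S_i+L))$ numbers.

Over all tasks, LC~$i$ computes at most $S_iJL$ fixed points.
Each takes at most $S_i$ linear programs with at most $S_i$ variables, as follows.
For $K\subseteq A_l$, let $U_K$ be the unique function that vanishes outside $K$ and satisfies $U_K=\min\{1,B_lU_K\}$ on $K$.
Among the functions that vanish outside $K$, it maximizes $\sum_xU(x)$ subject to $U\leq1$ and $U\leq B_lU$ on $K$.
Start with $K=\emptyset$, and add a state $x\in A_l\setminus K$ with $B_lU_K(x)>0$ as long as one exists.
By monotonicity, no addition decreases $U_K$, so $U_K\geq0$ throughout.
The final $U_K$ is thus the fixed point of $\Top_{l,A_l}$.
Since $L=O(\sqrt T)$ for the choice in Theorem~\ref{Thm_upper}, HIL runs in polynomial time, given a feasibility test for $\F_t$.

\subsection{Communication Requirements}
Within a task, the runs of a worker have distinct levels.
An LC therefore sends at most $L+1$ messages per task, however many steps its worker takes.
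Each message has at most $\lceil\log_2(L+1)\rceil+1=O(\log (2T))$ bits.
No state, sample or transition estimate is transmitted.

\section{Results for Special Cases}\label{Sec_special}
The last two corollaries of this section are proved in Appendix~\ref{App_cor}.

\subsection{Pandora's Box under a Matroid Constraint}
A box is a worker with one state whose first step gives the result.
Hence, $N=W$ and $H=1$, and Corollary~\ref{Cor_minimax} reads as follows.
\begin{Corollary}[Matroid Pandora's box]
For $W$ boxes with costs and values in $[0,1]$ and matroids of rank $m$, the minimax regret is $\min\{mT,\sqrt{mWT}\}$ up to a factor $O(\log(2WT))$.
\end{Corollary}
Apart from logarithms, this improves the bound of~\cite{Agarwal2024} by a factor of $(1+c_\Sigma)\sqrt{W/m}$.

\subsection{Chains that Finish Slowly}\label{Sec_slow}
The expected duration of a chain can be exponential in its number of states.
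If steps are not free, this has no effect on the regret.
\begin{Corollary}[Positive costs]\label{Cor_cost}
Suppose that $m_t\leq m$ for all $t$ and $c(x)\geq c_{\min}$ for all $x$, where $m\geq 1$ and $c_{\min}>0$ are known.
Then, without Assumption~\ref{Ass}, a variant of HIL satisfies the bounds of Theorem~\ref{Thm_upper} with $H:=m^2T/c_{\min}$, up to an additive $1$.
\end{Corollary}

\subsection{Discounted Markovian Bandits}
In the model of~\cite{Gast2022}, playing an arm yields a reward in $[0,1]$ and moves only that arm.
After each play, the episode ends with probability $1/H$.
Regret is measured over $T$ episodes against the optimal policy.
\begin{Corollary}[Markovian bandits]\label{Cor_bandit}
For arms with $N$ states in total, regret $O(H\Lambda\sqrt{NT})$ is attainable in polynomial time, for every $T$.
\end{Corollary}
Unlike the algorithms in~\cite{Gast2022}, ours may update its indices within an episode.

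\section{Conclusion}\label{Sec_concl}
We determined the minimax regret of Markov chain selection under matroid constraints, up to one logarithmic factor and for every number of tasks.
Up to this factor, nothing is lost by learning each chain locally and showing the platform only integer bids.
We have not determined whether the logarithm is necessary.
For constraints other than matroids, our guarantee is relative to the greedy ratio.
It also remains open whether the result extends to workers who choose among several actions in each state.
Our argument does not cover this case, since it relies on local policies being described by shrinking sets.

\appendices
\section{Proof of Theorem~\ref{Thm_upper}}\label{App_upper}

We first decompose the regret.
The \textit{surplus} of a run at level $l$ is its payoff minus its costs.
The payoff is $(y-\lambda_l)^+$ if the run ends with a result $y$, and $0$ otherwise.
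Let $b_{t,i}$ be the bid of worker $i$ at the end of task $t$.

Consider a run at level $l$ that ends with a result $y$.
If $y>\lambda_l$, the bid remains $l+1$ and the worker is selected, so $y$ equals $\delta(b_{t,i}-1)$ plus the payoff.
If $y\leq\lambda_l$, the payoff is $0$ and $y\geq\delta(b_{t,i}-1)$.
Writing $\Sigma$ for the total surplus of all runs in all tasks, we obtain
\begin{align}\label{Eq_account}
\sum_t\Gamma_t\geq\delta\sum_t\sum_{i\in I_t}(b_{t,i}-1)+\Sigma .
\end{align}
Hence, $R_\alpha(T)\leq\Rsel+\Rrun$, where
\begin{align*}
\Rsel&:=\E\Bigl[\sum_t\Bigl(\alpha\OPT_t-\delta\sum_{i\in I_t}(b_{t,i}-1)\Bigr)\Bigr],\\
\Rrun&:=-\E[\Sigma].
\end{align*}
By Assumption~\ref{Ass}, given any history, each worker takes at most $HT$ further steps in expectation.
In particular, all these expectations are finite.
Lemmas~\ref{Lem_oracle}--\ref{Lem_sel} bound $\Rsel$, and Lemmas~\ref{Lem_raises}--\ref{Lem_run} bound $\Rrun$.

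\subsection{Stopping Values and Typical Blocks}
For $\lambda\in[0,1]$, consider a single worker who pays the step costs, receives $(y-\lambda)^+$ on finishing with result $y$, and may quit at any time.
Let $u_\lambda(x)\in[0,1]$ be the optimal value from state $x$, and put $u_\lambda(y):=(y-\lambda)^+$ for results.
Since every policy terminates, standard dynamic programming~\cite{Bertsekas1991} shows that $u_\lambda(x)=(P_xu_\lambda-c(x))^+$, and that it is optimal to continue exactly in the states with $u_\lambda>0$.
With $\Delta_\lambda(x):=(c(x)-P_xu_\lambda)^+\in[0,1]$, we have
\begin{align}\label{Eq_bellman}
P_xu_\lambda-u_\lambda(x)=c(x)-\Delta_\lambda(x),\quad \Delta_\lambda(x)u_\lambda(x)=0 .
\end{align}
As a maximum over finitely many continuation sets, $u_\lambda(x)$ is convex, Lipschitz and non-increasing in $\lambda$, and $u_1=0$.
The \textit{grade} of a state or result $z$ is
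\begin{align*}
G(z):=\min\{\lambda\in[0,1]:u_\lambda(z)=0\}.
\end{align*}
Thus, $G(y)=y$ for results, and $u_\lambda(z)>0$ if and only if $G(z)>\lambda$.

\begin{Lemma}[Bound for $\OPT_t$, cf.~\cite{Gupta2019}]\label{Lem_oracle}
Run all chains independently from the start states of task $t$ until they finish.
Let $\kappa_i$ be the smallest grade on the path of worker $i$, including its start state and its result.
Then $\OPT_t\leq\E[f_t(\kappa)]$, where the expectation is over these paths.
\end{Lemma}
\begin{IEEEproof}
Consider one chain started in $z$, and let $\kappa^z$ be its smallest grade.
Keep the continuation set $\{G>\lambda\}$ fixed and let the price $\mu$ vary.
The resulting value is convex in $\mu$, is at most $u_\mu(z)$, and equals it at $\mu=\lambda$.
Its right derivative at $\lambda$ is $-\Pr(\kappa^z>\lambda)$, which is therefore a subgradient of $\mu\mapsto u_\mu(z)$ at $\lambda$.
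Integrating and using $u_1=0$ gives
\begin{align}\label{Eq_kappa}
u_\lambda(z)=\E[(\kappa^z-\lambda)^+].
\end{align}

For a vector $z$ of states and results, let $\Phi(z):=\E[f_t(\kappa^{z_1},\dots,\kappa^{z_W})]$, with independent arguments.
Since $\F_t$ is downward closed, $f_t$ as a function of $w_i\in[0,1]$ has the form $h+(w_i-\mu)^+$, where $h$ and $\mu\in[0,1]$ depend only on the other coordinates.
By~\eqref{Eq_kappa}, $\Phi(z)=\E[h+u_\mu(z_i)]$.
By~\eqref{Eq_bellman}, a step of worker $i$ increases $\Phi$ by at most $c(z_i)$ in expectation.
So, under any strategy, $\Phi$ minus the accumulated cost is a supermartingale with bounded increments.
The strategy stops after at most $WH$ steps in expectation, and at that time $\Phi$ is at least the sum of the selected results.
Optional stopping proves the claim.
\end{IEEEproof}

We may suppose that, for each state $x$, an i.i.d.\ sequence with law $P_x$ is drawn in advance, and that the $k$th step in $x$ reveals its $k$th entry.
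All blocks are then defined, whether or not they are ever completed, and they are independent.

Let $\varphi_\pm(v):=v\pm\delta v(1-v)$.
These functions map $[0,1]$ into itself, have derivatives in $[1-\delta,1+\delta]$, and satisfy $\varphi_-(v)\leq v\leq\varphi_+(v)$.
Call a block of state $x$ with $n$ entries \textit{typical} if, for every level $l$ and $u=u_{\lambda_l}$,
\begin{align}
&\sum_s\varphi_-(u(Y_s))\geq n\bigl(P_x\varphi_-(u)-\delta\Var_xu\bigr)-2\iota L,\label{Eq_typ1}\\
&\sum_s\varphi_+(u(Y_s))\leq n\bigl(P_x\varphi_+(u)+\delta\Var_xu\bigr)+2\iota L,\label{Eq_typ2}\\
&\Bigl|\sum_sC_s-nc(x)\Bigr|\leq\delta nc(x)+\iota L.\label{Eq_typ3}
\end{align}
For~\eqref{Eq_typ1} and~\eqref{Eq_typ2}, apply Appendix~\ref{App_conc} with $\eta=\delta/2$ and $\Var_x\varphi_\pm(u)\leq(1+\delta)^2\Var_xu\leq2\Var_xu$.
For~\eqref{Eq_typ3}, apply it with $\eta=\delta$ and $\Var(C)\leq c(x)$.
Each one-sided inequality fails with probability at most $e^{-\iota}$.
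Hence,
\begin{align}\label{Eq_ptyp}
\Pr(\text{some block is not typical})\leq4NJLe^{-\iota}.
\end{align}
Since $J\leq2HT$, $L\geq16$ and $W\leq N$, the choice of $\iota$ ensures that
\begin{align}\label{Eq_p}
p:=(4NJL+16N^2L^2)e^{-\iota}\leq\frac1{4WHT}.
\end{align}

\subsection{Regret due to Selection}
\begin{Lemma}[Optimism]\label{Lem_opt}
As long as all completed blocks are typical, $A_l$ contains every state with $u_{\lambda_l}(x)>0$.
Consequently, $g(z)\geq LG(z)$ for all states and results $z$.
\end{Lemma}
\begin{IEEEproof}
The inclusion holds initially.
Suppose that it holds before an update.
Put $u=u_{\lambda_l}$, and let $U$ be the restriction of $\varphi_-(u)$ to $\X_i$.
Let $u(x)>0$ and $n=n(x)$.
By~\eqref{Eq_bellman}, $P_xu-u(x)=c(x)$.
Expanding the quadratic $\varphi_-$ at $u(x)$ gives
\begin{align*}
P_x\varphi_-(u)-U(x)&=\varphi_-'(u(x))c(x)+\delta P_x\bigl[(u-u(x))^2\bigr]\\
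&\geq(1-\delta)c(x)+\delta\Var_xu .
\end{align*}
We have $U^l\geq\varphi_-(u)$ and $(1-2\delta)(1+\delta)\leq1-\delta$.
So~\eqref{Eq_typ1} and~\eqref{Eq_typ3} imply
\begin{align*}
\sum_s\bigl(U^l(Y_s)-(1-2\delta)C_s\bigr)\geq nU(x)-3\iota L .
\end{align*}
Since $\iota L\geq1\geq U(x)$, it follows that $B_lU(x)\geq U(x)$.
In all other states, $U=0$.
Hence, $U\leq\Top_{l,A_l}U$, and $\bar U_l\geq U$ by~\eqref{Eq_compare}.
As $U(x)>0$ whenever $u(x)>0$, no such state is removed.
Finally, $g(z)\geq|\{l:\lambda_l<G(z)\}|=\lceil LG(z)\rceil$.
\end{IEEEproof}

\begin{Lemma}[Bound for $\Rsel$]\label{Lem_sel}
It holds that $\Rsel\leq\delta M+1$.
\end{Lemma}
\begin{IEEEproof}
Unavailable workers do not affect $f_t$, and we ignore them.
When a worker is selected, its bid is final and is the largest among the workers that can be added.
The other bids can only decrease afterwards.
At the end of the task, no worker that can be added has a positive bid.
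Thus, $I_t$ is an output of the greedy algorithm for the final bids $b_t$, and $\sum_{i\in I_t}b_{t,i}\geq\alpha f_t(b_t)$.

For the analysis, continue every unfinished chain to its end with fresh randomness.
The order in which independent chains are advanced does not affect the joint law of their paths.
Given the history up to the start of task $t$, the smallest grades $\kappa_{t,i}$ of these paths are therefore distributed as in Lemma~\ref{Lem_oracle}.
If all blocks are typical, then $\delta b_{t,i}\geq\kappa_{t,i}$ by Lemma~\ref{Lem_opt}.
In any case, $\sum_tf_t(\kappa_t)\leq M$.
Hence,
\begin{align*}
\E\Bigl[\delta\sum_t\sum_{i\in I_t}b_{t,i}\Bigr]\geq\alpha\E\Bigl[\sum_t\OPT_t\Bigr]-pM .
\end{align*}
It remains to use $pM\leq1$ and $\sum_t|I_t|\leq M$.
\end{IEEEproof}

\subsection{Regret due to Runs}
We have to show that continuing in $A_l$ loses little under the true laws.
We cannot apply a concentration inequality to $\bar U_l$, which depends on all current samples.
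Instead, we dominate $\bar U_l$ by a function that depends on the data only through a few integers.
The following construction is used only in the analysis.

Fix a worker $i$.
Attach to each block $(x,j)$ an integer \textit{allowance} $a(x,j)$, initially $0$, and write $a(x):=a(x,j(x))$.
Define
\begin{align}\label{Eq_e}
\varepsilon(x):=8\delta c(x)+\frac{16\iota\,(L+a(x))}{\max\{n(x),1\}} .
\end{align}
For each level $l$, let $D_l$ be the least function with values in $[0,2]$ that vanishes on $\X_i\setminus A_l$ and on results, and that satisfies, for $x\in A_l$,
\begin{align}\label{Eq_D}
D_l(x)=\min\bigl\{2,\bigl(\varepsilon(x)-\Delta_{\lambda_l}(x)+P_xD_l\bigr)^+\bigr\}.
\end{align}
It is the limit of the monotone iteration started at $0$.
Note that $D_l$ is determined by the true laws, the set $A_l$, the numbers $j(x)$ and the allowances.

Let $\psi(v):=v-v^2/8$.
On $[0,2]$, we have $\psi'\in[\frac12,1]$ and $0\leq\psi\leq\psi(2)=\frac32$.
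We say that $(x,l)$ \textit{passes} if the current block of $x$ satisfies
\begin{align}\label{Eq_test}
\sum_s\psi(D_l(Y_s))\leq{}& n(x)\bigl(P_x\psi(D_l)+\tfrac18\Var_xD_l\bigr)\notag\\
&+8\iota\,(1+a(x)).
\end{align}
After each update of LC~$i$, we repeat the following operation until all pairs pass.
Take the first failing pair $(x,l)$ in a fixed order, increase $a(x)$ by one, and recompute $\varepsilon$ and $D_0,\dots,D_{L-1}$.
We call this a \textit{raise}.
The procedure ends, because~\eqref{Eq_test} holds once $8\iota(1+a(x))\geq\frac32n(x)$.
Before the first update, all current blocks are empty and all pairs pass.
Thus, before every step, all pairs pass, and $\varepsilon$ and the functions $D_l$ are determined by the past.

\begin{Lemma}[Number of raises]\label{Lem_raises}
Let $Z_i:=S_i(J+L)$.
With probability at least $1-16N^2L^2e^{-\iota}$, every worker $i$ has fewer than $Z_i$ raises in total.
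\end{Lemma}
\begin{IEEEproof}
Fix $i$ and write a chronological log with three kinds of symbols: ``$x$ completes a block'', ``$x$ is removed from $A_l$'' and ``$(x,l)$ causes a raise''.
There are $S_i(2L+1)$ different symbols.
By (P1), the first two kinds occur at most $S_iJ+S_iL=Z_i$ times altogether.
Every prefix of the log determines the block numbers, the active sets and the allowances, and hence all functions $D_l$, at the corresponding moment.

If there are at least $Z_i$ raises, the log begins with a word of length at most $2Z_i$ that contains exactly $Z_i$ raises.
Fix a possible word $\omega$ of this kind, and let $a_\omega(x,j)$ be the allowances at its end.
They sum to $Z_i$.
For each block with $a_\omega(x,j)\geq1$, consider its last raise in $\omega$.
Just before this raise, the allowance was $a_\omega(x,j)-1$, and~\eqref{Eq_test} failed for a function $D$ that is determined by $\omega$ and $(x,j)$.
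So, if the log begins with $\omega$, the $n$ entries of this block satisfy
\begin{align*}
\sum_s\bigl(\psi(D(Y_s))-P_x\psi(D)\bigr)>\frac n8\Var_xD+8\iota\,a_\omega(x,j).
\end{align*}
For fixed $\omega$, the function $D$ is not random, and $\Var_x\psi(D)\leq\Var_xD$.
By Appendix~\ref{App_conc} with $\eta=1/8$, this event has probability at most $e^{-\iota a_\omega(x,j)}$.
The events for different blocks are independent.
Hence, the log begins with $\omega$ with probability at most $e^{-\iota Z_i}$.

There are at most $(4S_iL)^{2Z_i}$ words of length at most $2Z_i$.
The probability of $Z_i$ or more raises is thus at most
\begin{align*}
\bigl(16S_i^2L^2e^{-\iota}\bigr)^{Z_i}\leq16S_i^2L^2e^{-\iota},
\end{align*}
since the base is below $1$ by~\eqref{Eq_p}.
Summing over $i$ completes the proof.
\end{IEEEproof}

Define a potential $V_l$ with values in $[0,3]$ by $V_l:=u_{\lambda_l}+D_l$ on $A_l$, by $V_l:=0$ on $\X_i\setminus A_l$, and by $V_l(y):=(y-\lambda_l)^+$ on results.

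\begin{Lemma}[Potential inequality]\label{Lem_potential}
Consider the moment before a step, and suppose that all completed blocks are typical.
Then, for every level $l$ and every $x\in A_l$,
\begin{align*}
P_xV_l-V_l(x)-c(x)\geq-\varepsilon(x).
\end{align*}
\end{Lemma}
\begin{IEEEproof}
Write $u,\Delta,D$ for $u_{\lambda_l},\Delta_{\lambda_l},D_l$, and let
\begin{align*}
F:=\varphi_+(u)+\psi(D)
\end{align*}
on states and results.
When an operator is applied to $F$, we mean its restriction to $\X_i$.
We first show that $F\geq\Top_{l,A_l}F$.
Outside $A_l$, this follows from $F\geq0$.
If $D(x)=2$, it follows from $F(x)\geq\frac32$.
This includes all $x\in A_l$ with $n(x)=0$, because then $\varepsilon(x)\geq3$ and $\Delta(x)\leq1$.

So let $x\in A_l$, $D(x)<2$ and $n=n(x)\geq1$.
If $\Delta(x)>0$, then $u(x)=0$ and $\varphi_+'(u(x))=1+\delta$.
Expanding $\varphi_+$ at $u(x)$ and using~\eqref{Eq_bellman}, we therefore get
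\begin{align}
&P_x\varphi_+(u)-\varphi_+(u(x))\notag\\
&\quad\leq\varphi_+'(u(x))\bigl(c(x)-\Delta(x)\bigr)-\delta\Var_xu\notag\\
&\quad\leq(1+\delta)c(x)-\Delta(x)-\delta\Var_xu .\label{Eq_a}
\end{align}
Since $D(x)<2$, equation~\eqref{Eq_D} gives $P_xD-D(x)\leq\Delta(x)-\varepsilon(x)$.
Expanding $\psi$ at $D(x)$ and using $\psi'\in[\frac12,1]$, we get
\begin{align}\label{Eq_b}
P_x\psi(D)-\psi(D(x))\leq\Delta(x)-\tfrac12\varepsilon(x)-\tfrac18\Var_xD .
\end{align}
Now add~\eqref{Eq_typ2} and~\eqref{Eq_test}, and insert~\eqref{Eq_a} and~\eqref{Eq_b}.
Both variances and $\Delta(x)$ cancel, which leaves
\begin{align*}
\sum_sF(Y_s)\leq{}& n\bigl(F(x)+(1+\delta)c(x)-\tfrac12\varepsilon(x)\bigr)\\
&+2\iota L+8\iota(1+a(x)).
\end{align*}
By~\eqref{Eq_typ3}, $(1-2\delta)\sum_sC_s\geq(1-3\delta)nc(x)-\iota L$.
Moreover, $F(y)\geq(y-\lambda_l)^+$ for results $y$.
With~\eqref{Eq_backup} and~\eqref{Eq_e}, we conclude that
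\begin{align*}
(n+1)B_lF(x)&\leq nF(x)+n\bigl(4\delta c(x)-\tfrac12\varepsilon(x)\bigr)\\
&\quad+7\iota L+8\iota(1+a(x))\\
&=nF(x)-\iota L+8\iota\leq(n+1)F(x).
\end{align*}
This proves $F\geq\Top_{l,A_l}F$.
By~\eqref{Eq_compare} and (P2), $F\geq\bar U_l>0$ on $A_l$.

Suppose that $\varepsilon(x)-\Delta(x)+P_xD<0$ for some $x\in A_l$.
Then $D(x)=0$ by~\eqref{Eq_D}.
Also $\Delta(x)>0$, so $u(x)=0$.
This gives $F(x)=0$, a contradiction.
Therefore, \eqref{Eq_D} implies
\begin{align*}
D(x)\leq\varepsilon(x)-\Delta(x)+P_xD\quad\text{for all }x\in A_l .
\end{align*}
Add the identity $u(x)=P_xu-c(x)+\Delta(x)$.
By Lemma~\ref{Lem_opt}, $u$ vanishes on $\X_i\setminus A_l$, so $V_l=u+D$ everywhere, and the claim follows.
\end{IEEEproof}

\begin{Lemma}[Bound for $\Rrun$]\label{Lem_run}
Let $\bar C$ be the expected total cost of all steps, and let $Q:=99NLJ\iota+3NJ+1$.
Then $\Rrun\leq8\delta\bar C+Q$.
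\end{Lemma}
\begin{IEEEproof}
Number all steps by $\tau=1,2,\dots$.
Let $x_\tau$, $C_\tau$ and $Y_\tau$ be the state, cost and outcome of step $\tau$.
Let $V^{(\tau)}$ be the potential of the worker and level of its run, and let $\varepsilon_\tau$ be $\varepsilon(x_\tau)$, both taken just before the step.
Put
\begin{align*}
\xi_\tau:=V^{(\tau)}(Y_\tau)-V^{(\tau)}(x_\tau)-C_\tau .
\end{align*}
Suppose that step $\tau$ completes no block.
If the run continues, then $V^{(\tau)}(Y_\tau)=V^{(\tau+1)}(x_{\tau+1})$.
If it ends, then $Y_\tau$ is a result or lies outside $A_l$, so $V^{(\tau)}(Y_\tau)$ equals the payoff of the run.
If the step does complete a block, these identities hold up to an error of at most $3$.
At most $NJ$ blocks are completed, and the potential at the start of a run is non-negative.
Telescoping over each run gives
\begin{align}\label{Eq_tele}
\Sigma\geq\sum_\tau\xi_\tau-3NJ .
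\end{align}

Call a step \textit{regular} if, just before it, all completed blocks are typical and each worker $i$ has had fewer than $Z_i$ raises.
This is determined by the past.
Every step of a run at level $l$ starts in $A_l$.
By Lemma~\ref{Lem_potential}, the conditional mean of $\xi_\tau$ given the past is at least $-\varepsilon_\tau$ for a regular step.
For any step, it is at least $-4$.
By~\eqref{Eq_ptyp} and Lemma~\ref{Lem_raises}, an irregular step occurs with probability at most $p$.
From the first one on, at most $WHT$ steps are taken in expectation.
The $\xi_\tau$ are bounded and the number of steps has finite mean, so we may sum the conditional means.
With~\eqref{Eq_p}, this yields
\begin{align}\label{Eq_xi}
\E\Bigl[\sum_\tau\xi_\tau\Bigr]\geq-\E\Bigl[\sum_{\tau\text{ regular}}\varepsilon_\tau\Bigr]-1 .
\end{align}

The first term of~\eqref{Eq_e} contributes at most $8\delta\bar C$ to the expected sum on the right.
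For the second term, we sum $(L+a(x))/\max\{n(x),1\}$ over the regular steps of worker~$i$.
For $j<J$, at most $2^j$ steps are taken in $x$ while $j(x)=j$, and the denominator is then at least $2^{j-1}$.
Allowances never decrease, and at a regular step their sum over all blocks of the worker is below $Z_i$.
So these steps contribute at most $2S_iJL+2Z_i$.
If $j(x)=J$, then $n(x)=2^{J-1}\geq HT$.
Since the worker takes at most $HT$ steps in expectation, such steps contribute at most $L+Z_i$ in expectation.
As $L\geq16$, we have $Z_i\leq\frac{17}{16}S_iJL$, and the total is at most
\begin{align*}
3S_iJL+3Z_i\leq\tfrac{99}{16}S_iJL .
\end{align*}
Multiply by $16\iota$, sum over $i$, and combine with~\eqref{Eq_tele} and~\eqref{Eq_xi}.
\end{IEEEproof}

\subsection{Combining the Bounds}
\begin{IEEEproof}[Proof of Theorem~\ref{Thm_upper}]
Selected workers have bids of at least $1$, and the selected results sum to at most $M$.
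So~\eqref{Eq_account} gives $M-\bar C\geq-\Rrun$.
Inserting $\bar C\leq M+\Rrun$ into Lemma~\ref{Lem_run} and using $8\delta\leq\frac12$, we find
\begin{align*}
\Rrun\leq\frac{8\delta M+Q}{1-8\delta}\leq16\delta M+2Q .
\end{align*}
Together with Lemma~\ref{Lem_sel},
\begin{align*}
R_\alpha(T)\leq17\delta M+2Q+1\leq\frac{17M}L+200NLJ\iota .
\end{align*}
For $L=16\lceil\sqrt{M/N}/\Lambda\rceil$, we have $L=O(\sqrt T)$ because $M\leq NT$.
Hence, $J$ and $\iota$ are $O(\Lambda)$, and the second bound follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{Thm_lower}}\label{App_lower}
\begin{IEEEproof}
We use the standard change-of-measure method for bandits~\cite{Auer2002}.
Label the states of each worker by $1,\dots,S$.
In each task, all workers start in the state with the same label, and the labels are used cyclically.
Label $s$ is thus used in $T_s\leq T/S+1$ tasks.
Let
\begin{align*}
d:=\lfloor W/m\rfloor\geq\frac{W}{2m},\qquad \gamma:=\tfrac18\min\bigl\{1,\sqrt{dS/T}\bigr\},
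\end{align*}
so that $\gamma^2T_s/d\leq1/32$.
Every step costs $\frac12$ and finishes the worker with result $1$ or $0$.
The probability of result $1$ is $\frac12+\gamma$ in a \textit{good} state and $\frac12-\gamma$ in a \textit{bad} state.

Form $m$ disjoint groups of $d$ workers.
Independently for each group and each label $s$, make state $s$ good for no member with probability $\frac12$, and otherwise for one uniformly chosen member.
All other states are bad.

In each task, at most $m$ workers start in a good state, and all of them can be selected.
So $\OPT_t$ is at least $\gamma$ times their number.
The utility of the algorithm is at most the sum of $y-\frac12$ over all results $y$ that it obtains.
Hence, the regret is at least $\gamma$ times the expected number of \textit{errors}.
An error is a step in a bad state, or a worker who starts a task in a good state and is not advanced.

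Fix a group and a label $s$, and condition on the random choices for all other pairs.
Let $\nu_i\leq T_s$ be the number of steps of member $i$ in state $s$.
Let $\E_0$ refer to the case of no good member, and $\E_i$ to the case that member $i$ is good.
Put $\bar\nu:=\sum_i\E_0[\nu_i]$.
The expected number of errors for this group and label is at least
\begin{align}\label{Eq_errors}
\frac{\bar\nu}2+\frac1{2d}\sum_{i=1}^d\bigl(T_s-\E_i[\nu_i]\bigr).
\end{align}
If $\bar\nu\geq T_s$, this is at least $T_s/2$.
Suppose that $\bar\nu<T_s$.
By the chain rule, the relative entropy of the law of all observations under $\E_0$ with respect to that under $\E_i$ is
\begin{align*}
\E_0[\nu_i]\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\leq16\gamma^2\E_0[\nu_i].
\end{align*}
Pinsker's inequality gives $\E_i[\nu_i]\leq\E_0[\nu_i]+T_s\sqrt{8\gamma^2\E_0[\nu_i]}$.
By Jensen's inequality,
\begin{align*}
\frac1d\sum_{i=1}^d\E_i[\nu_i]\leq\frac{\bar\nu}d+T_s\sqrt{8\gamma^2T_s/d}\leq\bar\nu+\frac{T_s}2 .
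\end{align*}
In both cases, \eqref{Eq_errors} is at least $T_s/4$.
Summing over groups and labels, the regret averaged over the random instance is at least
\begin{align*}
\frac{\gamma mT}4\geq\frac1{32}\min\Bigl\{mT,\sqrt{mNT/2}\Bigr\}.
\end{align*}
Some instance attains the average, and $32\sqrt2<46$.
\end{IEEEproof}

\section{Proofs of Corollaries~\ref{Cor_cost} and~\ref{Cor_bandit}}\label{App_cor}
\begin{IEEEproof}[Proof of Corollary~\ref{Cor_cost}]
After each step, let the LC replace the outcome by the result $0$ with probability $1/H$.
Such a worker bids $0$ and is never selected, so the modified chains can be simulated on the original ones with the same utility.
They satisfy Assumption~\ref{Ass}.

An optimal strategy for the original chains has non-negative expected utility.
Its expected cost is thus at most $m$, and it takes at most $m/c_{\min}$ steps in expectation.
Follow it on the modified chains, and stop at the first replacement.
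A replacement occurs with probability at most $m/(c_{\min}H)=1/(mT)$ and causes a loss of at most $m$.
So the modification lowers each $\OPT_t$ by at most $1/T$, and Theorem~\ref{Thm_upper} gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{Cor_bandit}]
Treat arms as workers and episodes as tasks, and allow one selection per task.
A play with reward $r$ is a step of cost $(1-r)/H$.
If the episode ends after the play, the outcome is the result $1$.
Otherwise, it is the next state of the arm.
Assumption~\ref{Ass} holds.
An episode has expected length $H$.
Hence, for a strategy that plays until the episode ends and selects the finished worker, the expected utility is $1/H$ times the expected reward.
In particular, the optimal expected reward is at most $H\OPT_t$.

HIL selects a worker with result $1$ at once, so it never plays beyond the end of an episode.
If it stops earlier, play arbitrary arms until the episode ends, and discard these observations.
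This gains the result $1$ at an expected cost of at most $1$, so it does not lower the expected utility.
The bandit regret is therefore at most $HR(T)$, with $M=T$.
For $T\geq N\Lambda^2$, Theorem~\ref{Thm_upper} gives the claim.
For smaller $T$, the trivial bound $HT\leq H\Lambda\sqrt{NT}$ does.
\end{IEEEproof}

\section{A Concentration Inequality}\label{App_conc}
We use the following standard form of Bernstein's inequality.
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ with mean $0$ and variance $\sigma^2$, and let $\eta>0$ satisfy $\eta|\zeta_1|\leq1$.
Then, for every $v\geq0$,
\begin{align*}
\Pr\Bigl(\sum_s\zeta_s>\eta n\sigma^2+v/\eta\Bigr)\leq e^{-v}.
\end{align*}
\begin{IEEEproof}
For $|w|\leq1$, we have $e^w\leq1+w+w^2$.
Hence, $\E[\exp(\eta\sum_s\zeta_s)]\leq\exp(n\eta^2\sigma^2)$, and Markov's inequality applies.
\end{IEEEproof}

\end{document}
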